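# On the global convergence of recursive stochastic EM for two normal populations: the critical gain exponent is 3/4

Claude

*Autonomous unpublished manuscript*

Running title: Global convergence of the RSEM algorithm

**Abstract**

Observations arrive one at a time from a mixture of two distinct normal laws on $\mathbb R^d$ with a common covariance matrix. The weight, the means and the covariance are all unknown. We study an affine-equivariant form of Yao's recursive stochastic EM algorithm, with logit weight and gains of order $n^{-\alpha}$, $1/2<\alpha<1$. Without any truncation, it converges almost surely from every initial value. Its limit is the true parameter with probability one if and only if the true weights are unequal and $\alpha\le 3/4$. In all other cases the two fitted components merge with positive probability. No separation between the populations is required.

AMS Classification Code: 62 F 12, 62 L 20, 62 H 30

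Keywords: Normal mixtures; stochastic EM; on-line estimation; global convergence; degenerate traps.

## 1 Introduction

Recursive versions of the EM algorithm (Dempster et al., 1977) fit a latent variable model in one pass over the data. The RSEM algorithm, introduced in (Duflo, 1996) and studied in (Yao, 1999), simulates the missing data and moves the parameter along the complete-data score. Yao proved convergence to an equilibrium for a truncated version, assuming isolated equilibria. He left open whether truncation is needed for mixtures. One also wants to know when the limit is the true parameter.

We answer both questions for the model of linear discriminant analysis with unobserved labels,
$$g_\theta=w_1\,\mathcal N(m_1,\Sigma)+w_2\,\mathcal N(m_2,\Sigma),\qquad w_1=w=\frac1{1+e^{-\omega}},\quad w_2=1-w .$$
The parameter $\theta=(\omega,m_1,m_2,\Sigma)$ ranges over $\Theta=\mathbb R\times\mathbb R^d\times\mathbb R^d\times\{\Sigma\succ0\}$, with $d\geq 1$. The observations $Y_n$ are i.i.d. with density $g_*=g_{\theta_*}$, and the two true means are distinct. "The true parameter" is understood up to exchange of the labels. As in (Yao, 1999), the gains are
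$$\gamma_n=A(n+B)^{-\alpha},\qquad A,B>0,\quad \tfrac12<\alpha<1, \tag{1}$$
and we require $\gamma_0<1$.

**Algorithm RSEM (equivariant form).** *Start from any $\theta_0\in\Theta$. When $Y=Y_{n+1}$ arrives:*

R-step: *draw a label $Z\in\{1,2\}$ from its posterior law given $Y$ under $\theta_n$.*

E-step: *set $\theta_{n+1}=\theta_n+\gamma_nH_{n+1}$, where, with all parameters taken at time $n$,*
$$H_{n+1}=\big(\mathbf 1_{Z=1}-w,\ \ \mathbf 1_{Z=1}(Y-m_1),\ \ \mathbf 1_{Z=2}(Y-m_2),\ \ (Y-m_Z)(Y-m_Z)'-\Sigma\big). \tag{2}$$

The logit update is Yao's. The other coordinates are the complete-data scores multiplied by a positive definite matrix, in the spirit of (Titterington, 1984). This keeps $\Sigma_n$ positive definite and makes the recursion affine equivariant. All our results concern the form (2).

The usual theory of on-line EM assumes that the iterates stay in a compact set, and concludes that they approach stationary points (Cappé and Moulines, 2009). The global recovery results known to us for distinct components concern batch or population EM with known covariance. They cover two components (Xu et al., 2016; Daskalakis et al., 2017), over-parameterized fits of separated mixtures (Zhou et al., 2025), and free weights on the line (arXiv:2612.34252). With unknown covariance, the analysis of (Cai et al., 2019) needs separation and a good starting point.

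The difficulty lies in the *collapsed* fits, where both components equal the best single normal law. An unknown covariance absorbs a small splitting of the means to second order. These equilibria therefore have no direction of negative curvature, and the theorems on avoiding linearly unstable traps do not apply (Pemantle, 1990; Brandière and Duflo, 1996; Raimond and Tarrès, 2023).

Degenerate traps of scalar recursions were studied in (Pemantle, 1991) and (Karatapanis, 2018). The exponent $3/4$ for a scalar quadratic drift comes from the latter paper. We show that it decides the global behaviour of (2) in every dimension.

The equilibria are described in §2. In §3 we prove convergence without truncation. In §4 we prove that the algorithm is strongly consistent exactly when $w_*\ne1/2$ and $\alpha\le3/4$.

## 2 Where can the algorithm stop?

By equivariance we may assume that $\mathbb EY=0$, $\mathbb EYY'=I$, and that the true means lie on the first axis $\mathbb Re$. Then $Y$ is the sum of $Ve$ and an independent $\mathcal N(0,\Sigma_*)$ vector. Here $V$ is centred and two-valued, and $\Sigma_*=\mathrm{diag}(\sigma_*^2,1,\dots,1)$ with $\sigma_*<1$.

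Put $j=3$ if $w_*\ne1/2$ and $j=4$ otherwise. The first nonzero cumulant of $e'Y$ of order at least three has order $j$; call it $\kappa$. It is negative when $j=4$. When $j=3$ we orient $e$ so that it is negative.

Let $K(\theta)$ be the Kullback–Leibler divergence $\mathbb E\log(g_*/g_\theta)(Y)$. The collapsed points are $\theta^\omega=(\omega,0,0,I)$, and $K$ has the same value $K_0>0$ at all of them. Write $H_{n+1}=h(\theta_n)+\varepsilon_{n+1}$, where $h$ is the conditional mean given the past $\mathcal F_n$. For a function $\Phi$, put $\mathcal D\Phi=\nabla\Phi\cdot h$. The letters $c,C$ denote positive constants which may change.

**Lemma 1** *We have $h=-P\nabla K$, where $P$ acts as the identity on $\omega$, as $\Sigma$ on each mean, and as $S\mapsto2\Sigma S\Sigma$ on the covariance. At collapsed points the covariance of $\varepsilon$ is positive definite.*

*Proof.* The vector $H$ is $P$ times the complete-data score, so the first claim is Fisher's identity. At a collapsed point $Z$ is independent of $Y$. Given $Z$, a linear form in $H$ is a quadratic polynomial in $Y$. It vanishes for both labels only if the form is zero. ■

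Let $\tau_k(Y)$ be the posterior probabilities, $p_k=\mathbb E\tau_k$, $\delta=m_1-m_2$ and $b=\Sigma^{-1}\delta$. The components of $h$ satisfy
$$h_\omega=p_1-w_1,\qquad h_1+h_2=-p_1m_1-p_2m_2,\qquad h_\Sigma=I-\Sigma-\sum_k(p_km_km_k'+h_km_k'+m_kh_k'). \tag{3}$$
Gaussian integration by parts gives
$$h_1=\mathbb E(\tau_1V)\,e+\mathbb E(\tau_1\tau_2)\,\Sigma_*b-p_1m_1 . \tag{4}$$

The next proof counts sign changes, a method used for mixtures in (Lindsay and Roeder, 1997).

**Lemma 2** *The zeros of $h$ are the true parameter and the collapsed points.*

*Proof.* These points are clearly zeros. Conversely, at a zero, (3) gives $m_1=w_2\delta$, $m_2=-w_1\delta$ and $\Sigma=I-w_1w_2\delta\delta'$. Suppose $\delta\ne0$.

The posterior then depends only on $s=\delta'Y/|\delta|$. Let $q_*$ and $q$ be the true and fitted densities of $s$. The density $q$ has distinct component means $\mu_1,\mu_2$ and component variance $\sigma^2=1-w_1w_2|\delta|^2$. With $\varphi_\sigma$ the $\mathcal N(0,\sigma^2)$ density, put
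$$J(\mu)=\int\varphi_\sigma(s-\mu)\,\big(q_*(s)/q(s)-1\big)\,ds .$$
Projecting $h=0$ on $\delta$ gives $J(\mu_k)=J'(\mu_k)=0$ and $\sum w_kJ''(\mu_k)=0$.

Assume $q\ne q_*$. Up to sign, $q_*-q$ is a Gaussian convolution of a positive measure minus at most two atoms; to see this, factor out the smaller component variance. A Gaussian convolution has no more real zeros, counted with multiplicity, than the nonzero signed measure has sign changes (Karlin, 1968). Applying this twice, $J$ has at most four zeros. So both $\mu_k$ are exactly double zeros and $J$ keeps one sign. This contradicts $\sum w_kJ''(\mu_k)=0$. Hence $q=q_*$.

If $\delta$ is not parallel to $e$, projecting (4) on $e^\perp$ gives $\mathbb E\tau_1\tau_2=w_1w_2\sigma^2$. Since $q=q_*$, the left side is the mean squared error of the best predictor of $\mathbf 1_{Z=1}$ from $s$ in the fitted model. The right side is that of the best affine predictor. They differ, because $\tau_1$ is a nonconstant logistic function of $s$. So $\delta$ is parallel to $e$, and $g_\theta=g_*$. ■

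**Reduction near the collapsed fits.** Use the coordinates
$$z=(\omega,\delta),\qquad v=(w_1m_1+w_2m_2,\ \Sigma+w_1w_2\delta\delta'-I).$$
Write $\delta=(x,y)$ with $x=e'\delta$, and put $r=|\delta|^2$ and $F(z)=K(z,0)-K_0$. When $d=1$ the coordinate $y$ is absent. Given $L$, consider for small $\epsilon$ the region
$$\mathcal U=\{|\delta|\le L,\ |v|+w_1w_2|\delta|\le\epsilon\}.$$
It includes fits with a very small weight. On $\mathcal U$, the function $K$ is smooth in $(w,\delta,v)$ up to $w=0$ and $w=1$, because each derivative of $\log g_\theta(Y)$ is bounded by some $Ce^{C|Y|}$.

**Lemma 3** *On $\mathcal U$ there are coordinates $(\zeta,v)$, with $\zeta=z+O(|v|)$ and bounded derivatives, and a smooth matrix $M(z)$, with the following properties.*

*(a) With $f=-M\nabla F$,*
$$\mathcal D\zeta=f(\zeta)+O(|h|^2),\qquad |h|\asymp|v|+|\nabla F(\zeta)|,$$
$$c|v|^2-C|\nabla F(\zeta)|^2\le K-K_0-F(\zeta)\le C|h|^2 .$$

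*(b) $M=\mathrm{diag}(1,\mu I)+O(w_1w_2|\delta|)$, where $\mu=1/(w_1^2+w_2^2)$. The off-diagonal entries in the row and column of $x$ are $O(w_1w_2|x|)$.*

*(c) $F$ is invariant, and $M$ is equivariant, under $(\omega,x,y)\mapsto(-\omega,-x,y)$ and under orthogonal maps of $y$.*

*(d) $F=x^jT(z)+(w_1w_2)^2r^3R(w,r)$ with $T,R$ smooth, and*
$$T(\omega,0)=\begin{cases}-\kappa w_1w_2(w_2-w_1)/6,&j=3,\\ -\kappa w_1w_2(1-6w_1w_2)/24,&j=4,\end{cases}$$
$$R(w,0)=\frac{(w_2-w_1)^2}{12},\qquad R(\tfrac12,r)=\frac r{192}+O(r^2),\qquad 2r^3R(0,r)=e^r-1-r-\frac{r^2}2 .$$
*Near $w=0$, we have $x^jT=-wD(x)+w^2x^jT_1$ with $T_1$ smooth and $D(x)=\mathbb E\,e^{x\,e'Y-x^2/2}-1$.*

*Proof.* Step (1): the gradient on $\{v=0\}$. Multiplying $g_\theta$ by the exponential of a small quadratic polynomial, and normalizing, gives another member of the model. At $v=0$ the derivative of $K$ along these tilts vanishes, since the first two moments match. The tilts are uniformly transverse to $\{v=0\}$, as $(Y,YY')$ has nondegenerate covariance. Hence
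$$\partial_vK(z,0)=E(z)\nabla F(z)$$
for a smooth matrix $E$ which does not depend on the law of the normalized data.

Step (2): the coordinates. In the variables $(z,v)$ the mean field is $(h^z,h^v)=-G\nabla K$, with $G$ uniformly positive definite. Let $k(v)$ be the divergence of the single normal law with the same first two moments as $g_\theta$. Then $K-k$ vanishes at $w=0,1$ and is $O(|\delta|^3)$. So, with $\beta=w_1w_2|\delta|$, the Jacobian of the field at $(z,0)$ is
$$-G\,\mathrm{diag}(0,k''(0))+O(\beta),\qquad k''(0)\succ0 .$$
Its spectral subspace for the eigenvalues away from zero is a graph $\{(\Lambda(z)v,v)\}$. The matrix $\Lambda$ is smooth and equals $G_{zv}G_{vv}^{-1}+O(\beta)$.

Define $\zeta$ by $z=\zeta+\Lambda(\zeta)v$, and expand the field about $(\zeta,0)$. The term linear in $v$ lies in the graph, so
$$\mathcal D\zeta=f(\zeta)+O(|v|^2+|v||h|),\qquad f=(h^z-\Lambda h^v)(\cdot,0).$$
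By Step (1), $f=-M\nabla F$ with $M=G_{zz}-G_{zv}G_{vv}^{-1}G_{vz}+O(\beta)$. This Schur complement is the inverse of the metric $P^{-1}$ restricted to $\{v=0\}$. That metric is $d\omega^2+(w_1^2+w_2^2)|d\delta|^2+O(\beta)$, which proves the first part of (b).

The same expansion gives $|\nabla F|\le C(|h|+|v|^2)$ and $|v|\le C(|h|+|\nabla F|)$. Together with Taylor's formula for $K$, this proves (a). The construction respects exchange of labels and orthogonal maps of $e^\perp$, which gives (c).

Step (3): comparison with normal data. Let $K^0$ and $M^0$ be the same objects for data with standard normal density $\varphi$. Up to a quadratic polynomial, $\log g_\theta(Y)$ equals $\log(w_2+w_1e^{b'Y+c_0})$, where $c_0=-b'(m_1+m_2)/2$. The moments of $e'Y$ of order less than $j$ are the normal ones. Taylor's formula in $e'b$ therefore shows that $K-K^0-K_0$ is $(e'b)^j$ times a smooth function. On $\{v=0\}$ we have $e'b=x/(1-w_1w_2r)$. This gives the term $x^jT$ and the value of $T(\omega,0)$.

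It also shows that $M=M^0$ at $x=0$. Since $M^0$ is equivariant under $x\mapsto-x$, the entries mentioned in (b) vanish at $x=0$. They vanish at $w=0,1$ too, so (b) follows.

Finally, $K^0(z,0)$ is radial in $\delta$, and equals $\frac12\int(g_\theta/\varphi-1)^2\varphi$ to leading order. As $\delta\to0$, the leading term of $g_\theta/\varphi-1$ is $w_1w_2(w_2-w_1)|\delta|^3\mathrm{He}_3/6$. For $w=1/2$ it is $-r^2\mathrm{He}_4/192$. Here the Hermite polynomials are evaluated at $\delta'Y/|\delta|$. As $w\to0$, the leading term is
$$w\big[e^{\delta'Y-r/2}-1-\delta'Y-\tfrac12((\delta'Y)^2-r)\big].$$
Squaring these terms gives the values of $R$. The expectation of the last one under $g_*$ is $wD(x)$. ■

In local computations on $\mathcal U$, the letters $\omega,w,x,y,r$ will now refer to $\zeta$. A term $o(1)$ tends to zero as $\theta$ approaches the point under study and $n\to\infty$.

Call $\omega^\circ$ *regular* if $\omega^\circ\ne0$ and $T(\omega^\circ,0)\ne0$. At most three values are not regular. Near $\theta^{\omega^\circ}$ with $\omega^\circ$ regular, Lemma 3 gives
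$$\begin{aligned} f_\omega&=O(|x|^j+r^3),\\ f_x&=(a+o(1))x^{j-1}-(c^\circ+o(1))r^2x,\\ y'f_y&=-c^\circ r^3+o(|x|^j+r^3),\end{aligned} \tag{5}$$
where $a=-j\mu T(\omega^\circ,0)\ne0$ and $c^\circ>0$.

## 3 Stabilization and convergence without truncation

**Theorem 1** *For every $\theta_0$ and all gains (1), the algorithm (2) converges a.s. to a point of $\Theta$. This point is either the true parameter or a collapsed point.*

*Proof.* Step (1): the divergence converges. Almost surely $|Y_n|^2=O(\log n)$. The means and the covariance are updated by convex combinations, so they grow at most logarithmically. Hence $\sum\gamma_n\varepsilon_{n+1}$ converges.

The variables $\nu'Y$, $|\nu|=1$, have uniformly bounded densities, so none of them concentrates near two points. The conditional mean of $(Y-m_Z)(Y-m_Z)'$ is therefore at least $cI$. It follows that $\Sigma_n\succeq cI/2$ eventually.

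We shall repeatedly use the expansion
$$\Phi(\theta_{n+1})=\Phi(\theta_n)+\gamma_n\mathcal D\Phi(\theta_n)+\gamma_n\nabla\Phi(\theta_n)\cdot\varepsilon_{n+1}+O(\gamma_n^2\log^Cn). \tag{6}$$
It holds whenever the first two derivatives of $\Phi$ grow at most like a power of $\log n$ along the path. By martingale convergence and Abel summation, the last two terms form a.s. convergent series. Their tails are $O(s_n\log^Cn)$, where
$$s_n=n^{1/2-\alpha}.$$

The derivatives of $\log g_\theta$ are bounded by polynomials in $|Y|$, $|m_k|$ and $\|\Sigma^{-1}\|$, uniformly in $\omega$. So (6) applies to $K\ge0$, and $K(\theta_n)$ converges to some $K_\infty$. Since $K\ge\frac12\log\det\Sigma-C$, the matrices $\Sigma_n$ are bounded. Lemma 1 now gives
$$\sum\gamma_n|h(\theta_n)|^2<\infty . \tag{7}$$
Each late visit near a point where $h\ne0$ contributes a fixed amount to (7). So every accumulation point in $\Theta$ is a zero of $h$.

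Step (2): the boundary. Take a subsequence leaving every compact subset of $\Theta$. After extraction and relabelling, $w_1\to0$ or $|m_1|\to\infty$. The same cannot hold for the second component, as $K$ is bounded. So we may assume $(w_2,m_2,\Sigma)\to(\bar w,\bar m,\bar\Sigma)$ with $\bar w>0$. By dominated convergence,
$$K_\infty=\mathrm{KL}\big(g_*\,\|\,\mathcal N(\bar m,\bar\Sigma)\big)-\log\bar w\ \ge\ K_0 ,$$
with equality only if $(\bar w,\bar m,\bar\Sigma)=(1,0,I)$.

Splitting according to whether $|Y|\le c|m_1|$, we also get
$$\mathbb E\,\tau_1(1+|Y|)^k\le C_ke^{-c|m_1|^2}. \tag{8}$$
Hence $h\to(\bar w-1,\,0,\,-\bar m,\,I+\bar m\bar m'-\bar\Sigma)$, which vanishes only in the equality case.

By (7), $h\to0$ along some subsequence. With Lemma 2, this gives $K_\infty\in\{0,K_0\}$. If $K_\infty=0$, the path is relatively compact and its steps tend to zero, so it converges to the true parameter.

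Assume from now on that $K_\infty=K_0$. Any subsequence with bounded $\omega_n$ is then relatively compact, with collapsed accumulation points. We next exclude $|\omega_n|\to\infty$. By symmetry suppose $\omega_n\to-\infty$, so that $(m_2,\Sigma)\to(0,I)$.

Step (3): the vanishing component stays bounded. Write $m=m_1$ and $p=p_1$. Let $m^\perp$ be the projection of $m$ on $e^\perp$, and put $\nu=(m_2,\Sigma-I)$. For $|m|\ge1$, equations (3), (4) and (8) give
$$m_2=-h_2+O(p|m|),\qquad \Sigma-I=-h_\Sigma+O(p|m|^2+|h|^2).$$
Thus $b=m+h_2+h_\Sigma m+O\big((p|m|^2+|h|^2)|m|\big)$. Put
$$\Phi=\tfrac12|m^\perp|^2-\Psi,\qquad \Psi=\mathbb E(\tau_1\tau_2)\,(m^\perp)'\big(m_2+(\Sigma-I)m\big).$$
The function $\Psi$ is linear in $\nu$. By (8), its coefficients and their derivatives are bounded. Therefore
$$\mathcal D\Psi=\mathbb E(\tau_1\tau_2)(m^\perp)'(h_2+h_\Sigma m)+O(|\nu||h|),$$
and (4) yields
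$$\mathcal D\Phi\le-\mathbb E(\tau_1^2)\,|m^\perp|^2+Cp^2|m|^4+C|h|^2 .$$

We claim that $p^2=o(|m|^{-4})\,\mathbb E\tau_1^2$ as $|m|\to\infty$. Regard $\tau_1$ as a function of $s=b'Y/|b|$, and put $s_0=|b|^{1/4}$. For large $|m|$ the log-odds are negative at $s_0+1$, so
$$p\ \ge\ \tfrac12e^{|b|}\,\tau_1(s_0)\,\mathbb P(s>s_0+1)\ \ge\ 2\tau_1(s_0).$$
Hence $p\le2\,\mathbb E(\tau_1\mathbf 1_{s>s_0})$. The claim follows from Cauchy–Schwarz and the normal tail of $s$.

So $\mathcal D\Phi\le C|h|^2$ whenever $|m^\perp|$ is large. By (6) and (7), $m^\perp$ stays bounded. Then (4) reads
$$e'h_1=O(p)+\big(\sigma_*^2\,\mathbb E(\tau_1\tau_2)-p+o(p)\big)\,e'm .$$
This points inward for large $|e'm|$, since $\sigma_*<1$. So $m$ stays bounded, and the path eventually lies in a region $\mathcal U$.

Step (4): the weight cannot vanish. For small $w$ and bounded $\delta$, Lemma 3 gives
$$\begin{aligned} f_\omega&=wD(x)+O\big(w^2(|x|^j+r^3)\big),\\ f_x&=wD'(x)+O\big(w^2(|x|^{j-1}+|x|r^2)\big),\\ y'f_y&\le-cw^2r^3+Cw^2|x|^j .\end{aligned}$$

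The second derivative of $\log(1+D)$ is the variance of $V$ tilted by $e^{xV}$, minus the variance of $V$. The tilted variance is strictly unimodal in $x$. So this second derivative is positive only on an interval with endpoint $0$, which is empty if $j=4$. It follows that $D(x)>0$ whenever $x\ne0$ and $D'(x)=0$.

Also $D(x)\sim\kappa x^j/j!$ at $0$. Hence, on bounded sets and for $C_1$ large,
$$D+C_1D'^2/x^2\ge cx^{2j-4}.$$
Let $\psi'=-C_1D'/x^2$, which is smooth and $O(|x|^{j-3})$, and let $\Phi=-\omega+\psi(x)+C_2|y|^2$. The only mixed error term in $\nabla\Phi\cdot f$ is $w^2|x|^{j-2}r^2\le w^{3/2}x^{2j-4}+w^{5/2}r^4$. So, for $C_2$ large and then $w$ small,
$$\nabla\Phi\cdot f\le-c\,(wx^{2j-4}+w^2r^3)\le0 .$$
By Lemma 3(a), (6) and (7), $\Phi$ is bounded above along the path. This contradicts $\omega_n\to-\infty$.

Step (5): convergence. If $\omega_n$ converges, we are done. Otherwise it has a regular accumulation value $\omega^\circ$, since its steps tend to zero. Put $\Phi=|y|^2-\mathrm{sgn}(a)x^{j-2}$. By (5), on a small compact neighbourhood $\mathcal V$ of $\theta^{\omega^\circ}$,
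$$\nabla\Phi\cdot f\le-c(x^{2j-4}+r^3)\le-c|f_\omega| .$$
By (6) and (7), the change of $\omega$ during a late stay in $\mathcal V$ is at most $C$ times the decrease of $\Phi$, plus $o(1)$. But $\delta$, $v$ and $\Phi$ tend to zero along the visits to $\mathcal V$. So the path cannot leave $\mathcal V$ after coming close to $\theta^{\omega^\circ}$ at a late time, and it converges to that point. ■

## 4 When is the limit the true parameter?

**Theorem 2** *Consider the algorithm (2) with gains (1), for any $d\geq1$ and any $\theta_0\in\Theta$.*

*(i) If $w_*\ne1/2$ and $\alpha\le3/4$, then $\theta_n$ converges a.s. to the true parameter.*

*(ii) If $w_*=1/2$ or $\alpha>3/4$, then $\theta_n$ converges to a collapsed point with positive probability.*

Put $t_n=\sum_{k<n}\gamma_k\asymp n^{1-\alpha}$. Near a regular collapsed point with $j=3$, the drift brings $x$ to zero from one side at speed $1/t_n$. The noise still to come has size $s_n$. These two scales agree at $\alpha=3/4$. The point $\theta^0$ is more degenerate, and is treated in §4.3 and §4.4.

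### 4.1 Collapse: proof of (ii)

If $j=4$, choose $\omega^\circ$ with $w_1w_2<1/6$, so that $a<0$. If $j=3$, choose $\omega^\circ>0$, so that $a>0$. Let $\mathcal V$ be a small neighbourhood of $\theta^{\omega^\circ}$.

For a large $C_1$, put $J=r+C_1(K-K_0)$. By Lemma 3 and (5), we have $J\ge c(r+|v|^2)$ on $\mathcal V$. Where $ax^j\le0$ we also have
$$\mathcal DJ\le-c\,(|x|^j+r^3+|h|^2)\le-c\,|\mathcal D\omega| . \tag{9}$$
If $j=4$, this holds on all of $\mathcal V$.

If $j=3$, we must keep $x$ negative. Put $u=-x-\eta r^2-C_1(K-K_0)$ with $\eta>0$ small. Then $u>0$ implies $x<0$, and
$$|x|\le(1+o(1))(|u|+\eta r^2)+C|h|^2 .$$
Inserting this in (5) gives
$$\mathcal Du\ge\big(3c^\circ\eta-C\eta^2-o(1)\big)r^4-Cr^2|u|-Cu^2\ge-C_2u^2 . \tag{10}$$

Let $\mathcal O$ be a small open neighbourhood of the point $\zeta=(\omega^\circ,-\epsilon,0)$, $v=0$. For small $\epsilon$ we may assume that $J<2\epsilon^2$, $u>\epsilon/2$ and $|\omega-\omega^\circ|<\epsilon$ on $\mathcal O$.

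Suppose $\theta_N\in\mathcal O$, and stop the path when it leaves $\mathcal V$. With conditional probability tending to one as $N\to\infty$, the tails in (6) for $J$, $u$ and $\omega$ are at most $s_n\log^Cn$ for all $n\ge N$. We work on this event.

For $j=3$ we have $\alpha>3/4$, so these tails are $o(1/t_n)$. Let $\tilde u_n$ be $u_n$ plus its tail. If $\tilde u_n\ge1/(8C_2t_n)$, then $0<u_n\le2\tilde u_n$, and (10) gives
$$1/\tilde u_{n+1}\le1/\tilde u_n+8C_2\gamma_n\le8C_2t_{n+1}.$$
By induction, $u$ stays positive up to the exit time.

In both cases, then, (9) holds up to the exit time. It keeps $r+|v|^2\le C\epsilon^2$ and $|\omega-\omega^\circ|\le C\epsilon$. For small $\epsilon$ there is no exit, and by Theorem 1 the limit is collapsed.

It remains to check that $\mathbb P(\theta_N\in\mathcal O)>0$ for all large $N$. Feed (2) with i.i.d. pairs $(Y,Z)$ drawn from the model at some $\theta'\in\mathcal O$. The weight then follows a monotone Robbins–Monro recursion, and the means and covariance are running averages. So $\theta_n\to\theta'$ a.s. The actual law of the first $N$ pairs has a positive density with respect to this auxiliary law, which proves the claim. ■

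### 4.2 Escape from the regular points

From now on $j=3$ and $\alpha\le3/4$. By Theorem 1, it suffices to exclude convergence to the collapsed points.

**Lemma 4** *Let $\theta^\circ\in\Theta$. Let $\xi_n$ and $\beta_n>0$ be functions of $n$ and $\theta_n$, with $\sum_n\inf\beta_n=\infty$. Put $\Delta=\xi_{n+1}-\xi_n$, and write $\mathbb E_n$ for expectation given $\mathcal F_n$. Suppose that, for large $n$ and $\theta_n$ near $\theta^\circ$,*
$$\mathbb E_n\Delta\ge\beta_n(c\xi_n^2-C),\qquad \mathbb E_n\Delta^2\le C\beta_n,\qquad \mathbb E_n|\Delta|^3=o(\beta_n).$$
*Suppose also that for each $L$ there is $c_L>0$ such that, on a possibly smaller neighbourhood and for large $n$,*
$$|\xi_n|\le L\quad\Longrightarrow\quad\max(\mathbb E_n\Delta,\ \mathbb E_n\Delta^2)\ge c_L\beta_n .$$
*Then $\theta^\circ$ has a neighbourhood in which, a.s., the path does not remain forever.*

*Proof.* Choose $L$ with $cL^2\ge4C$. Take a bounded increasing function $\phi$ with bounded first three derivatives such that $\phi'\ge c'/(1+\xi^2)$, $\phi''\ge-\phi'$ everywhere, and $\phi''=\lambda\phi'$ on $[-L,L]$. For $\lambda$ large, Taylor's formula gives
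$$\mathbb E_n\phi(\xi_{n+1})-\phi(\xi_n)\ge c''\beta_n$$
on a neighbourhood of $\theta^\circ$. Since $\phi$ is bounded, optional stopping shows that the exit time is a.s. finite, from any late starting time. ■

In applying the lemma we may assume $|Y_{n+1}|\le\log n$. The complementary event has probability smaller than every power of $n$. Our functions $\xi_n$, set to zero outside a fixed neighbourhood, are polynomially bounded.

Let $\omega^\circ\ne0$. It is regular, and by symmetry we may take $a>0$. For large $C_1,C_2$, the function $u=x-C_1r^2-C_2(K-K_0)$ satisfies, by (5),
$$\mathcal Du\ge c(x^2+r^4+|h|^2)\ge cu^2 .$$
Take $\xi_n=\gamma_n^{-1/3}u(\theta_n)$ and $\beta_n=\gamma_n^{4/3}$. Since $\alpha\le3/4$, we have $1/n=O(\beta_n)$ and $\sum\beta_n=\infty$. The change in the normalization contributes $O(\beta_n|\xi_n|)$ to $\Delta$. By Lemma 1, $\mathbb E_n\Delta^2\asymp\beta_n$. So Lemma 4 applies.

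Countably many of the resulting neighbourhoods cover the points $\theta^\omega$, $\omega\ne0$. Almost surely, none of these points is the limit.

### 4.3 The point with equal weights, when $\alpha\le2/3$

Near $\theta^0$, put
$$q^2=\omega^2+x^2,\qquad \rho=\frac{\omega^2r^2}{64}+\frac{r^3}{192},\qquad \pi=\omega^2|y|^4+|y|^6 .$$
By Lemma 3(c) and (d), $T=-a_1\omega+a_2x+O(q|z|^2)$, with $a_1=|\kappa|/48>0$. The second term of $F$ is $r^3\big(\omega^2/768+r/3072+O((\omega^2+r)^2)\big)$, and it is even in $\omega$.

Here $\mu=2+o(1)$. By symmetry, the entries of $M$ linking $y$ to $(\omega,x)$ are $O(q|y|)$. Hence
$$\begin{aligned} f_\omega&=(a_1+o(1))x^3-(1+o(1))\,\omega r^3/384+o(|x|\rho),\\ f_x&=x^2(6a_1\omega-8a_2x)+o(x^2q)-(1+o(1))\rho x,\\ f_y&=\big[-(1+o(1))\rho+O(x^2q^2)\big]\,y .\end{aligned} \tag{11}$$
Young's inequality gives $r^3=(1+o(1))|y|^6+o(|x|^3)$ and $c\pi\le\rho\le C\pi+o(x^2)$.

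Let $\tilde\omega=\omega-2a_2x/(3a_1)$ and $Q=x\tilde\omega$. The cubic terms of (11) contribute
$$x^2\Big[a_1x^2+6a_1\Big(\omega-\frac{4a_2}{3a_1}x\Big)^2\Big]$$
to $\nabla Q\cdot f$. Therefore
$$\nabla Q\cdot f\ge cx^2q^2-C|x|q\pi,\qquad \nabla\pi\cdot f\le-(4+o(1))\rho\pi+o(x^4).$$
For large $C_1,C_2$, define
$$u=Q-C_1\pi-C_2(K-K_0),\qquad N=x^2q^2+\pi^2+|h|^2 .$$
We have $F=o(|x|q+\pi)$ and $|y|^6\le192\rho$. With Lemma 3(a), this gives
$$\begin{gathered}\mathcal Du\ge cN+\frac{|u||y|^6}{100},\qquad |\mathcal D(q^2)|\le CN+\frac{q^2|y|^6}{100},\\ u^2\le CN,\qquad \pi+|h|^2\le C(q^2+|u|).\end{gathered} \tag{12}$$
These facts hold for all $\alpha$.

The noise of $u$ has size $q$ and degenerates at the origin. We add a small bump to $u$ there, and normalize by a scale that depends on $q$.

Fix a smooth function $\chi$ supported in $[-1,1]$, with $\chi(s)=s^2$ near $0$. Choose constants $1\ll L_1\ll L_2$. Writing $\gamma=\gamma_n$, put
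$$\hat u=u+L_1\gamma^{1/2}\chi(\tilde\omega/\gamma^{1/4}),\qquad S=q^2+L_2\sqrt{\hat u^2+\gamma},\qquad \ell=(\gamma S)^{1/3},$$
$$\xi_n=\hat u/\ell,\qquad \beta_n=\gamma\ell .$$
Then $\ell\ge\gamma^{1/2}$. As $\alpha\le2/3$, we have $1/n=O(\gamma^{3/2})$ and $\sum\inf\beta_n=\infty$.

Call $\{q\le\gamma^{1/4}/L_1\}$ the *centre*. Constants denoted by $C'$ may depend on $L_1$ and $L_2$, but at the centre they can be chosen independent of both. Differentiation gives
$$\ell\,\nabla\xi=k\,\nabla\hat u-\frac{\hat u}{3S}\nabla(q^2),\qquad \frac23\le k\le1,\qquad \frac{|\hat u|}S\le\frac1{L_2}. \tag{13}$$

*First-order term.* On the support of the bump, $q\le C(|x|+\gamma^{1/4})$. The drift of the bump is at most $C'\gamma^{1/4}(x^2q+q\pi+|h|^2)$ in absolute value. For any fixed $\eta>0$, this is at most $\eta N+C'\gamma$. The product of the bump with $|y|^6$ obeys the same bound. In (13), the terms in $|y|^6$ from (12) have a favourable sum, since $2/3>1/3$. So
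$$\ell\,\mathcal D\xi\ge cN-C'\gamma .$$

*Second-order term.* By (12), $|\nabla\hat u|^2\le C'S$. At the centre, $|\nabla\hat u|^2\le CS/L_2$. Differentiating (13) once more therefore gives
$$\ell\,\nabla^2\xi=k\nabla^2\hat u+O(C').$$
The right side is bounded. At the centre it equals $2kL_1\nabla\tilde\omega\nabla\tilde\omega'+O(1)$, uniformly in $L_1,L_2$.

*Remainders.* During one step, $S$ changes by a factor $1+o(1)$. The third derivatives of $\xi$ are $O(\gamma^{-1/2}/\ell)$, so the Taylor remainder is $o(\gamma^2/\ell)$. Replacing $\gamma_n$ by $\gamma_{n+1}$ changes $\xi$ by $O\big(\gamma^{3/2}(|\hat u|+C'\gamma^{1/2})/\ell\big)$.

Since $\hat u^2\le CN+C'\gamma$, we obtain
$$\mathbb E_n\Delta\ge\frac\gamma\ell\,(c\hat u^2-C'\gamma)\ge\beta_n(c\xi_n^2-C').$$
At the centre, Lemma 1 improves this to
$$\mathbb E_n\Delta\ge(cL_1-C)\,\gamma^2/\ell .$$
We also have $|\nabla\xi|\le C'\sqrt S/\ell$ and $\gamma^2S/\ell^2=\beta_n$. This gives the upper bounds on the moments required in Lemma 4.

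*Nondegeneracy.* Suppose $|\xi_n|\le L$. Then $S\le C_L(q^2+\gamma^{1/2})$. At the centre this yields $\gamma^2/\ell\ge c_L\beta_n$, so $\mathbb E_n\Delta\ge c_L\beta_n$.

Outside the centre, $S\le C_Lq^2$. In the variables $(x,\tilde\omega)$, the gradient of $Q$ plus the bump is
$$\big(\tilde\omega,\ x+L_1\gamma^{1/4}\chi'(\tilde\omega/\gamma^{1/4})\big).$$
Its norm is at least $cq/L_1$, because $|\chi'(s)|\le C|s|$. In the coordinates $(\zeta,v)$, the derivatives of $\pi$ and $K$ with respect to $(\omega,x)$ are $o(\sqrt S)$. The last term of (13) is $O(q/L_2)$. So $\ell|\nabla\xi|\ge c_L\sqrt S$, and Lemma 1 gives $\mathbb E_n\Delta^2\ge c_L\beta_n$.

Lemma 4 now excludes $\theta_n\to\theta^0$.

### 4.4 The point with equal weights, when $2/3<\alpha\le3/4$

Here the noise is too weak for the argument of §4.3. Instead we show that a path converging to $\theta^0$ would have to follow an unstable self-similar solution. In this range,
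$$1/t_n=O(s_n),\qquad s_n\log^Cn=o(t_n^{-1/2}).$$

We use a variant of the tail-fluctuation argument of (Pemantle, 1990) and (Raimond and Tarrès, 2023).

**Lemma 5** *Let $(\eta_n)$ be martingale differences with $\mathbb E_n\eta_{n+1}^2\ge c$ and $\mathbb E_ne^{|\eta_{n+1}|/C}\le2$. Let $c_n\asymp n^{-\beta}$ be deterministic, with $\beta>1/2$, and put $\bar s_n=\sqrt n\,c_n$. For an adapted sequence $(W_n)$, the following three properties hold together with probability zero:*

*(a) eventually $W_{n+1}\ge W_n+c_n\eta_{n+1}-e_n$, where $e_n\geq0$ and $\sum_{k\ge n}e_k=O(\bar s_n)$;*

*(b) $\limsup W_n/\bar s_n>-\infty$;*

*(c) $\liminf W_n\le0$.*

*Proof.* Put $G_n=\bar s_n^{-1}\sum_{k\ge n}c_k\eta_{k+1}$. For fixed $\lambda>0$ and large $n$, we have $e^{c\lambda^2}\le\mathbb E_ne^{\lambda G_n}\le e^{C\lambda^2}$. The Paley–Zygmund inequality then gives $\mathbb P(G_n>L\mid\mathcal F_n)\ge c_L>0$ for every $L$ and large $n$.

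If (a)–(c) hold, then $W_n/\bar s_n+G_n$ is bounded above. So for some integers $L$ and $n_0$ the following event occurs: $W_n\ge-L\bar s_n$ infinitely often, and $G_n\le L$ at all such times $n\ge n_0$. At each such late time, the conditional probability of this event is at most $1-c_L$. By Lévy's zero–one law, the event is null. ■

We work on the event $\theta_n\to\theta^0$.

Step (1): removing the noise. Let $\tilde u_n$ be $u(\theta_n)$ plus its tail in (6). By (12), eventually
$$\tilde u_{n+1}\ge\tilde u_n+c\gamma_n(u_n^2+|h|^2),$$
and $\tilde u_n$ increases to $0$. As long as $|\tilde u_k|$ exceeds twice the tail, $1/|\tilde u_k|$ grows by at least $c\gamma_k/4$ at each step. Applying this Riccati comparison on $[n/2,n]$ gives $\tilde u_n=o(t_n^{-1/2})$. Hence
$$\sum_{k\ge n}\gamma_k|h(\theta_k)|^2=o(t_n^{-1/2}).$$

Add to $\zeta_n$ the tail of all its increments other than $\gamma_kf(\zeta_k)$, and interpolate linearly between the times $t_n$. We obtain a path $z(t)\to0$ such that, on $(t_n,t_{n+1})$,
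$$\dot z(t)=f(\zeta_n),\qquad z(t)-\zeta_n=o(\vartheta),\qquad \vartheta:=t^{-1/2}.$$
In Step (2), all quantities refer to $z(t)$. With $\bar x=|x|+\vartheta$ and $\bar q=q+\vartheta$, equations (11) become
$$\begin{aligned}\dot\omega&=a_1x^3-(1+o(1))\,\omega|y|^6/384+o(\bar x^3+\bar x\pi),\\ \dot x&=x^2(6a_1\omega-8a_2x)+o(\bar x^2\bar q)+O(\bar x\pi),\\ \tfrac d{dt}\log|y|&=-(1+o(1))\big(\omega^2|y|^4/64+|y|^6/192\big)+o(\bar x^2)\qquad\text{if }|y|\ge\vartheta^{2/3}.\end{aligned} \tag{14}$$
In particular, $\dot\pi\le-c\pi^2+o(\bar x^4)$ whenever $\pi\ge\vartheta^2$.

Step (2): rates. Put
$$\hat x=\mathrm{sgn}(x)(|x|-\vartheta)_+,\qquad \hat\pi=(\pi-\vartheta^2)_+,\qquad \hat N=x^2q^2\,\mathbf 1_{|x|>\vartheta}+\pi^2 .$$
When $|x|>\vartheta$, the derivative of $\hat x\tilde\omega$ differs from that of $Q$ by $O(\vartheta x^2q+|x|q\pi)$. Moreover $\vartheta x^2q\le\eta x^2q^2+C_\eta\vartheta^4$ for every $\eta>0$. So, for $C_1$ large, $U=\hat x\tilde\omega-C_1\hat\pi$ satisfies almost everywhere
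$$\dot U\ge c\hat N-Ct^{-2},\qquad U^2\le C\hat N .$$
Since $U\to0$, the same Riccati comparison, applied to $U-C/t$, gives $\int_t^\infty\hat N=O(1/t)$.

The function $\hat x^2+\hat\pi$ has square at most $C\hat N$, so it is $O(1/t)$ at some point of $[t/2,t]$. Its derivative is at most $C(\hat N+t^{-2})$. Consequently
$$x=O(t^{-1/2}),\qquad \pi=O(1/t).$$

The third equation of (14) now gives $\limsup t|y|^6\le32$. The first one becomes
$$\dot\omega=-k(t)\,\omega+O(t^{-3/2}),\qquad k\asymp|y|^6,\qquad 0\le k\le\frac1{11t}.$$
Let $I(t)=\exp\int^tk$. Then $I\omega$ has a limit $l$, and $\omega=l/I+O(t^{-1/2})$.

If $l\ne0$, then $|\omega|\ge ct^{-1/11}$. The bound on $\pi$ then gives $k=O(t^{-27/22})$. So $I$ is bounded, which contradicts $\omega\to0$. Hence $l=0$ and $\omega=O(t^{-1/2})$.

Step (3): the rescaled system. The vector
$$(\Omega,X,s,\epsilon)=(t^{1/2}\omega,\ t^{1/2}x,\ t^{1/3}|y|^2,\ t^{-1/6})$$
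is bounded. It makes a difference $o(1)$ whether it is computed from $z(t)$ or from $\zeta_n$.

By symmetry, $f_\omega$, $f_x$ and $y'f_y$ are smooth functions of $(\omega,x,|y|^2)$. After rescaling they are of order $\epsilon^9$, $\epsilon^9$ and $\epsilon^8$. So in the time $\log t$, the equation $\dot z=f(z)$ becomes a smooth autonomous system with $\epsilon'=-\epsilon/6$. At $\epsilon=0$ it reads
$$\Omega'=\lambda_1\Omega+a_1X^3,\qquad X'=\lambda_2X+X^2(6a_1\Omega-8a_2X),\qquad s'=\frac s3-\frac{s^4}{96},$$
where $\lambda_1=\frac12-\frac{s^3}{384}$ and $\lambda_2=\frac12-\frac{s^3}{192}$. If $d=1$, set $s=0$ and omit its equation.

Our path solves this system up to $o(1)$. Therefore $s^3$ tends to $0$ or $32$, and the limits of $\lambda_1,\lambda_2$ are positive. At either limit, $(\Omega,X)$ follows a gradient system for the metric $d\Omega^2+dX^2/2$. Its equilibria are the origin and the two points given by
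$$\Omega=-a_1X^3/\lambda_1,\qquad 6a_1^2X^4/\lambda_1+8a_2X^2=\lambda_2 .$$
At these two points, the Jacobian determinant is $-2\lambda_1\lambda_2-12a_1^2X^4<0$.

By the ODE method (Benaïm, 1999), the rescaled path converges to one of finitely many equilibria. For each of them we choose an exponent $\nu$ and a scalar $U_n\to0$, computed from $\zeta_n$.

- If $d\ge2$ and $s\to0$, take $\nu=1/6$, and let $U_n$ be $t_n^{1/6}$ times a coordinate of $y$. Here $t\rho\to0$.
- Otherwise, if $(\Omega,X)\to0$, take $\nu=1/2$ and $U_n=t_n^{1/2}x$. Here $\limsup t\rho\le1/6$.
- In the remaining cases the equilibrium is hyperbolic, with exactly one positive eigenvalue. Let $\{\psi=0\}$ be its smooth local stable manifold, with $\nabla\psi\ne0$. Take $\nu=1/2$ and $U_n=\psi(\Omega,X,s,\epsilon)$. The Jacobian is block triangular, so the $(\Omega,X)$ part of $\nabla\psi$ is nonzero.

In each case the drift of $U_n$ due to $f$ and to the rescaling is a positive multiple of $U_n$. In the first two cases this follows from (11). In the third it follows from the invariance of $\{\psi=0\}$ and the sign of the eigenvalue.

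The noise of $U_n$ has scale $c_n=t_n^\nu\gamma_n$ and is nondegenerate by Lemma 1. The exponent of $c_n$ exceeds $1/2$, because $\alpha>2/3$. Put $\bar s_n=\sqrt n\,c_n\asymp t_n^\nu s_n$. The other increments of $U_n$ are $O(c_n|h|^2)$, together with second-order terms whose tails are $o(\bar s_n)$.

Step (4): conclusion. Put
$$W_n=|U_n|-C_3\,t_n^\nu\,(K(\theta_n)-K_0),$$
with $C_3$ large. Since $|U+\Delta|\ge|U|+\mathrm{sgn}(U)\Delta$, with $\mathrm{sgn}(0)=1$, the outward drift can be discarded. The decrease of $K$ absorbs the terms $O(c_n|h|^2)$.

By Step (2) and Lemma 3,
$$|K-K_0|\le C(t_n^{-4/3}+|h|^2).$$
So the variation of the factor $t_n^\nu$ costs only $o(c_n|h|^2)$ and a series with tails $O(t_n^{\nu-4/3})=o(\bar s_n)$. Thus property (a) of Lemma 5 holds. The noise hypotheses hold near the equilibrium, and at other times we replace $\eta_{n+1}$ by an independent random sign.

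By (7), $|h(\theta_n)|^2\le1/t_n$ infinitely often. Along these times $W_n\to0$ and $W_n\ge-Ct_n^{\nu-1}\ge-C\bar s_n$. So (b) and (c) hold as well. By Lemma 5, the event $\theta_n\to\theta^0$ has probability zero.

Together with §4.2, §4.3 and Theorem 1, this proves Theorem 2(i). ■

**Scope.** The theorems are asymptotic and give no bound on the time needed to leave a collapsed fit. They concern two components with a common covariance, fitted by the equivariant step (2). The simulations in (Yao, 1999) fit separate variances by a plain gradient step, and that setting is not covered here.
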